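# Skipping Time Slices in Dynamic Bayesian Networks: Tight Bounds for Variable Elimination with Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variable elimination can process a Dynamic Bayesian Network (DBN) in space independent of the time span $T$. It still takes at least $T$ steps, even when every slice repeats the same computation. We ask how much can be saved if a table, once computed, may be reused wherever it reappears later or earlier in time. We answer this for every DBN with connected slices, time-invariant parameters and $q$ values per variable. The answer depends on a parameter $\kappa$ that is at most the temporal bandwidth, and on the ways of absorbing a slice at cost $q^s$ after a one-time cost $q^p$. When all inner slices carry the same evidence, the optimal cost is the least value of $q^p+q^{3\kappa}\ln(1+Tq^{s-3\kappa})$, with the second term replaced by $Tq^s$ if $s>2\kappa$. This holds up to a polynomial in the slice size, once $T$ exceeds such a polynomial, and a constant-space algorithm attains it. We then fix the network, a feasible width and a finite set of observations, and allow arbitrary evidence. The optimal number of table operations is proportional to $T$, to a dictionary-compressed length of the evidence, or to the size of its smallest grammar, and we locate both thresholds between these cases exactly. Our lower bounds concern elimination algorithms. They do not cover methods that use subtraction or exploit particular parameter values.

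**Keywords:** Dynamic Bayesian networks, variable elimination, prediction, temporal bandwidth, compressed evidence, lower bounds.

## 1 Introduction

A dynamic Bayesian network (DBN) describes a stochastic process by repeating a slice of $n$ variables. Its *$T$-expansion* has slices $1,\ldots,T$. Following Darwiche [5], we assume that every edge stays within a slice or leads to the next one, and that the variables of each slice are connected. We also assume that there is at least one temporal edge, that every variable has $q\ge2$ values, and that slices $2,3,\ldots$ have identical conditional probability tables (CPTs).

A basic task is *prediction*: finding the probability of an event at a distant slice $T$. Suitable elimination orders solve it in *constant space*, meaning that the number of stored table entries does not depend on $T$ [5, 8]. The running time, however, remains proportional to $T$. For a Markov chain one could instead square the transition matrix about $\log T$ times. The same can be done for a DBN, but each squaring is cubic in the number of states of an interface and ignores the structure inside a slice.

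Both methods are instances of one scheme: variable elimination in which a table may be reused at every time shift where it reappears. The scheme also allows tables that cover irregular regions of the network, several distant stretches of time, or stretches with holes in them. What is the best that it can do on a given DBN?

We give two answers.

1. For prediction, we determine the optimal cost as a function of $T$ and $q$, up to a polynomial in $n$ (Theorem 1). A constant-space algorithm attains this cost. It extends a table slice by slice, then squares it, and then applies it repeatedly.
2. For a fixed network, width and set of observations, we determine the optimal number of table operations on every long evidence sequence, up to a constant factor (Theorem 2). There are three feasible regimes. For prediction they take $\Theta(T)$, $\Theta(\sqrt T)$ and $\Theta(\log T)$ operations.

The closest earlier result is due to Bodlaender and Hagerup [4]. For fixed $k\le w$, they consider the smallest diameter of a tree decomposition of width $w$, in the worst case over $N$-vertex graphs of treewidth $k$. It is $\Theta(N)$ for $w<2k$, $\Theta(\sqrt N)$ for $2k\le w\le3k-2$, and $\Theta(\log N)$ for $w\ge3k-1$. The three growth rates, and thresholds at two and three times the size of a separator, are therefore theirs. Our bounds hold for each DBN individually, with thresholds that can lie far below the worst-case ones. They also measure total work rather than depth, account for the cost of each operation, and depend on the evidence.

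Sharing identical tables during elimination was studied by Sen et al. [10]. Lifshits et al. [9] accelerate inference in hidden Markov models by compressing the observations, and our algorithms for arbitrary evidence adapt their idea. For automata on compressed text, Abboud et al. [1] prove worst-case lower bounds under clique conjectures. Ours are unconditional and hold on every long evidence sequence, but in a restricted model. Cutting a DBN at a small interface that need not follow the slices goes back to Xiang [11] and to Bilmes and Bartels [3].

Section 2 defines the model. Section 3 treats prediction, and Section 4 treats arbitrary evidence. Section 5 gives examples and Section 6 concludes. All proofs are in Appendix A.

## 2 Variable Elimination with Reuse

Evidence on a variable is entered into that variable's CPT. A *fragment* $F$ is a set of CPTs. Its *boundary* $\partial F$ consists of the variables that appear both in a CPT of $F$ and in a CPT outside $F$. The *table* of $F$ is the product of its CPTs, with all variables outside $\partial F$ summed out. The table of the whole expansion is the probability of the evidence. An event to be predicted is entered as evidence at slice $T$.

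The table of a disjoint union $F'\cup F''$ is obtained by multiplying the tables of $F'$ and $F''$ and summing out variables. The product ranges over $\partial F'\cup\partial F''$, which we call the *cluster* of this operation. The cluster of a single CPT is its set of variables.

A *dtree* for $F$ is a full binary tree whose leaves are the CPTs of $F$. We identify each node with the fragment below it. The *size* of a dtree is the number of variables in its largest cluster. An elimination order of width $w$ yields a dtree of size at most $w+1$ [6].

Call a fragment *interior* if it contains no CPT of slice $1$ or $T$, and write $F+j$ for $F$ shifted by $j$ slices. A fragment is a *copy* of $F$ if it equals $F$, or if it is a shift of $F$, both are interior, and corresponding CPTs carry the same evidence. Copies have the same table up to the names of variables.

**Definition 1** *A program is a list of fragments of the $T$-expansion that ends with the whole expansion. Each entry, called an instruction, is a single CPT or a disjoint union of copies of two earlier entries. Its size is the number of variables in its cluster, and its cost is $q^{\text{size}}$. The cost of a program is the total cost of its instructions. Its width is the largest size minus one.*

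Expanding the last instruction recursively unfolds a program into a dtree for the $T$-expansion. Many nodes may come from one instruction, but the nodes on a root-to-leaf path come from distinct instructions. As in [5], every CPT is consumed, so any pruning of the network must be done beforehand.

## 3 Prediction

We first identify the places where a DBN is cheapest to cut. For this we use the *infinite expansion*, which has a slice for every integer. An interior fragment has the same boundary there as in the $T$-expansion.

**Definition 2** *A past is a set of CPTs of the infinite expansion that contains all sufficiently early CPTs and no sufficiently late ones. The minimum bandwidth $\kappa$ is the least size of the boundary of a past.*

The *temporal bandwidth* $w_t$ of [5] is the number of variables in a slice that have children in the next slice. A *persistence edge* leads from a variable to its own next instance. Let $\ell=\kappa+1$.

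**Proposition 1** *We have $1\le\kappa\le w_t$, and $\kappa=w_t$ if all temporal edges are persistence edges. Moreover, there is a past $A$ with $|\partial A|=\kappa$ and $A\subset A+1$, such that $A$ contains all CPTs at slices $\le0$ and $A+1$ contains none at slices $>\ell$.*

Fix any such $A$, and let $Q=(A+1)\setminus A$. Then $Q$ contains one CPT for each of the $n$ slice variables, so it is a slanted version of a slice. We call $Q+j$ *step $j$*, and slices $j+1,\ldots,j+\ell$ its *window*. The steps partition the CPTs.

**Definition 3** *A plan is an ordered partition of $Q$ into nonempty parts $Q_1,\ldots,Q_r$, together with a dtree for each part. Its $i$th spine cluster is*
$$\partial(A\cup Q_1\cup\cdots\cup Q_{i-1})\cup\partial Q_i .$$
*Its spine size $s$ is the largest size of a spine cluster. Its size $p$ is the maximum of $s$ and the sizes of its dtrees.*

Plans do not depend on $T$ or $q$. The tables of the parts can be computed once and reused, whereas the spine clusters are paid for at every step.

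A step is *regular* if its window lies within slices $2,\ldots,T-1$. There are $m=T-1-\ell$ regular steps, and at most $2\ell$ other steps meet the $T$-expansion. A *prefix* is the part of some $A+j$ that lies in the $T$-expansion. A *segment* is a union of consecutive regular steps.

**Proposition 2** *Every plan has $s\ge\kappa+1$. Given the tables of its parts, one can:*

- *advance a prefix by one step, using at most $n$ instructions of size $\le s$;*
- *extend a possibly empty segment by one step at either end, using at most $n$ instructions of size $\le s+\kappa$;*
- *join two adjacent segments, using one instruction of size $\le3\kappa$;*
- *jump, that is, combine a prefix with the segment after it, using one instruction of size $\le2\kappa$.*

Suppose now that slices $2,\ldots,T-1$ carry the same evidence, possibly none. Segments of equal length are then copies of each other. This leads to the following algorithm, VE_SKIP, with integer parameters $1\le k\le m$ and $d\ge0$:

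1. Advance through the initial steps that are not regular. Compute the tables of the parts of one regular step.
2. Advance through $m\bmod k$ regular steps.
3. Build a segment $S$ of $k$ steps by extensions. Set $m'=\lfloor m/k\rfloor$.
4. Repeat up to $d$ times, as long as $m'\ge2$:
   (a) if $m'$ is odd, jump over a copy of $S$;
   (b) replace $S$ by the join of two copies of $S$, and $m'$ by $\lfloor m'/2\rfloor$.
5. Jump over $m'$ copies of $S$, and advance through the remaining steps.

Define
$$
M(T)=\min_{\text{plans}}\bigl(q^p+\tau_s(T)\bigr),\qquad
\tau_s(T)=\begin{cases}q^{3\kappa}\ln\bigl(1+Tq^{s-3\kappa}\bigr)&\text{if } s\le2\kappa,\\ Tq^s&\text{if } s>2\kappa.\end{cases}
$$

**Theorem 1** *There is a polynomial $f$, the same for all DBNs, such that the following hold whenever $T\ge f(n)$.*

*(a) Whatever the evidence, every program costs at least $M(T)/f(n)$. This is already true of the instructions on one root-to-leaf path of its dtree.*

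*(b) If slices $2,\ldots,T-1$ carry the same evidence, then either plain advancing or VE_SKIP, with a suitable plan and parameters, costs at most $f(n)M(T)$. It keeps $O(n)$ tables at a time, each over at most $\max(p,3\kappa)$ variables.*

Two consequences are worth noting. First, for a plan with $s\le2\kappa$, advancing cannot be substantially improved until its cost $Tq^s$ reaches $q^{3\kappa}$, other than by changing the plan. From then on, each doubling of $T$ adds about $q^{3\kappa}$. Second, part (a) is a statement about paths, so no more liberal way of sharing subtrees of a dtree can beat the bound.

## 4 Arbitrary Evidence

We now bound the width and count instructions. Let $s(P)$ be the least spine size of a plan of size at most $P$, or $\infty$ if there is no such plan. This function is nonincreasing.

**Definition 4** *The advancing width and the skipping width of a DBN are*
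$$w_1=\min\{P:s(P)<\infty\}-1,\qquad w_2=\min\{P:s(P)+\kappa\le P\}-1 .$$

Since $\kappa+1\le s(P)\le P$ whenever $s(P)$ is finite, we have $\max(w_1,2\kappa)\le w_2\le w_1+\kappa$.

Let the evidence at each slice come from a finite set $\mathcal O$, whose elements we call *letters*. The evidence at slices $2,\ldots,T-1$ then forms a word $e$. We use two measures of its compressed length.

- The *grammar size* $g(e)$ is the least number of concatenations that produce $e$, where each operand is a letter or an earlier result.
- The *dictionary size* $h(e)$ is the least number of moves that output $e$, starting from a dictionary that holds only the empty word. A move either inserts a word obtained by adding one letter at either end of a dictionary word, or appends a dictionary word to the output.

The second measure is an offline, two-sided variant of LZ78 [12].

**Theorem 2** *Fix a DBN, the set $\mathcal O$ and a width $w$, and let $T\ge f(n)$. Let $L$ be the least number of instructions in a program of width at most $w$.*

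*(a) If $w<w_1$, there is no such program.*

*(b) If $w_1\le w<w_2$, then $L=\Theta(T)$.*

*(c) If $w_2\le w<3\kappa-1$, then $L=\Theta(h(e))$.*

*(d) If $w\ge\max(w_2,3\kappa-1)$, then $L=\Theta(g(e))$.*

*The constants depend only on the structure of the DBN, on $w$ and on $|\mathcal O|$. In particular, they are the same for all words $e$.*

Below width $w_2$, no regularity in the evidence reduces the number of operations by more than a constant factor. Once case (d) applies, any larger fixed width also gains only a constant factor.

**Corollary 1** *If all letters of $e$ are equal, cases (b), (c) and (d) need $\Theta(T)$, $\Theta(\sqrt T)$ and $\Theta(\log T)$ instructions, respectively. Each bound is attained in constant space.*

## 5 Examples

*Coupled chains.* Let $n\ge2$, and let $X_i^t$ have parents $X_i^{t-1}$ and, for $i>1$, $X_{i-1}^t$. Then $\kappa=n$, and we may take $Q$ to be slice 1. Absorbing its CPTs in order gives the spine clusters $\{X_1^1,\ldots,X_i^1,X_i^0,\ldots,X_n^0\}$. Hence $p=s=n+1$, which is optimal by Proposition 2. So $w_1=n$ and $w_2=2n$, and prediction behaves as follows.

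| Width | Number of instructions |
|---|---|
| $n\le w<2n$ | $\Theta(T)$ |
| $2n\le w\le3n-2$ | $\Theta(\sqrt T)$ |
| $w\ge3n-1$ | $\Theta(\log T)$ |

The optimal cost is $q^{3n}\ln(1+Tq^{1-2n})$, up to a polynomial in $n$. The extension phase of VE_SKIP is needed to attain it. Fix $n$, let $T=\lceil q^{2n-1}\ln q\rceil$, and let $q$ grow. Advancing costs $\Theta(q^{3n}\ln q)$. So does squaring the one-slice table, even if we stop squaring at the best moment. VE_SKIP costs $O(q^{3n}\ln\ln q)$.

*A single persistence edge.* Suppose that the only temporal edge is one persistence edge, and that the slice is an arbitrary connected network. Then $\kappa=1$ and $w_2\ge2=3\kappa-1$, so the square-root regime is absent. Prediction takes $\Theta(\log T)$ instructions already at width $w_1+1$. The worst-case bound of [4] would ask for width $3w_1-1$ to reach logarithmic depth.

## 6 Conclusion

We have determined what the repetition in a DBN is worth to variable elimination. Up to the stated factors, programs built from four operations are optimal: advancing, extending, joining and jumping. For prediction, they need only constant space.

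The results have two limitations. We do not give an efficient method for finding the best plan, although this search involves only $n$ CPTs and is independent of $T$. Also, the lower bounds do not extend to arbitrary arithmetic algorithms. With subtraction, one can use fast matrix multiplication, or evaluate the linear recurrence satisfied by the predictions [7].

## A Proofs

The *cut* of a coloring of the CPTs is the set of variables that appear in CPTs of two different colors. Thus $\partial F$ is the cut of the coloring $(F,\text{rest})$, and $\partial F'\cup\partial F''$ is the cut of $(F',F'',\text{rest})$. The cluster of a dtree node contains its own boundary and those of its children.

A set of slices is *pure* if all its CPTs have one color. A fragment *splits* a set of slices if it contains some but not all of their CPTs. We repeatedly use the fact that a variable at slice $t$ appears only in CPTs of slices $t$ and $t+1$.

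**Lemma 1** *Consider a coloring of either expansion.*

*(a) If a set of consecutive slices is not pure, one of its variables is in the cut.*

*(b) If slices $a<b$ are each pure and have different colors, the cut has at least $\kappa$ variables at slices $a,\ldots,b-1$.*

(a) The variables of these slices are connected. So there is an edge $Y\to X$ among them such that the CPTs of $Y$ and $X$ differ in color, and $Y$ appears in both.

(b) Take all CPTs at slices $\le a$, together with the CPTs strictly between $a$ and $b$ that have the color of slice $a$. They form a past. Every variable in its boundary lies at one of the slices $a,\ldots,b-1$ and is in the cut. □

In particular, an interior fragment that contains a whole slice has at least $2\kappa$ boundary variables. If two disjoint interior fragments each contain a whole slice, their cluster has at least $3\kappa$ variables. Both facts follow by applying (b) to the color changes between slice $1$ and slice $T$.

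The next lemma is an uncrossing argument, of the kind used for submodular partition functions [2].

**Lemma 2** *Let $\chi$ be a coloring of the infinite expansion with a finite cut, and let $A'$ be a past with $|\partial A'|=\kappa$. If all sufficiently early CPTs are red, recoloring $A'$ red does not increase the size of the cut. The same holds for late CPTs and the complement of $A'$.*

Let $\chi'$ be the new coloring, and let $R$ be the set of CPTs in $A'$ that were already red. Since $R$ is a past, $|\partial R|\ge|\partial A'|$. It therefore suffices to prove
$$|\mathrm{cut}(\chi')|+|\partial R|\le|\mathrm{cut}(\chi)|+|\partial A'| .$$
We check the contribution of each variable.

- If it appears only in $A'$, it is not in $\mathrm{cut}(\chi')$. If it is in $\partial R$, it is also in $\mathrm{cut}(\chi)$.
- If it appears only outside $A'$, it is not in $\partial R$, and it is in both cuts or in neither.
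- Otherwise it is in $\partial A'$. If it is counted twice on the left, it appears in $R$ and in a non-red CPT, so it is also in $\mathrm{cut}(\chi)$.

The second statement has the same proof, since a set and its complement have the same boundary. □

### Proof of Proposition 1

Lemma 1(a) gives $\kappa\ge1$. The CPTs at slices $\le0$ form a past with $w_t$ boundary variables, so $\kappa\le w_t$. If $X$ has a persistence edge, every past contains the CPT of some $X^t$ but not that of $X^{t+1}$, and then $X^t$ is in its boundary. This proves the claim about persistence edges.

Call a past minimum if its boundary has size $\kappa$. By Lemma 2, the union of two minimum pasts is minimum. Take a minimum past $A_0$ and let $A=\bigcup_{j\ge0}(A_0-j)$. Since $A_0-j\subseteq A_0$ for large $j$, this is a finite union, so $A$ is minimum. Also $A\subset A+1$.

For each slice variable $X$, there is thus a time $t_X$ such that $A$ contains the CPT of $X^t$ exactly when $t\le t_X$. Shift $A$ so that $\min_X t_X=0$. Then $A$ splits each of the slices $1,\ldots,\max_X t_X$. By Lemma 1(a), $\max_X t_X\le\kappa$, as required. □

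### Proof of Proposition 2

Let $A_i=A\cup Q_1\cup\cdots\cup Q_i$. The $i$th spine cluster contains $\partial A_{i-1}$ and $\partial A_i$, and each of these has at least $\kappa$ variables. If $s\le\kappa$, all these boundaries coincide. Then $\partial A=\partial A+1$, which is impossible for a finite nonempty set.

To advance, attach the parts in order. The clusters are shifts of the spine clusters, and discarding CPTs outside the $T$-expansion can only shrink them.

To extend, attach the parts in order at the right end, or in reverse order at the left end. Each resulting coloring is obtained from a spine coloring by recoloring everything beyond the opposite end of the segment. This adds only variables from one shift of $\partial A$.

Finally, the cluster of a join lies in three shifts of $\partial A$, and the cluster of a jump lies in two. □

### Lemmas for the lower bounds

We use the following constants, all bounded by polynomials in $n$:
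$$\omega=n(\kappa+2),\quad c_0=n\ell(\omega+2),\quad c_1=n\ell(5c_0+7\omega+2),\quad c=c_0c_1 .$$
Note that $\omega\ge3\kappa$. A plan with a single part has its spine cluster inside $\partial A\cup\partial(A+1)$, and its other clusters inside slices $0,\ldots,\ell$. Hence
$$s(P)\le2\kappa\quad\text{for all }P\ge\omega.\tag{1}$$

Divide slices $2,\ldots,T-1$ into *blocks* of $\ell$ consecutive slices, leaving fewer than $\ell$ slices over. At most $2n\ell$ CPTs lie outside the blocks. By Lemma 1(a), a fragment $F$ splits at most $|\partial F|$ blocks. Therefore
$$F\text{ contains at least }|F|/(n\ell)-|\partial F|-2\text{ whole blocks.}\tag{2}$$
Call $F$ *small* if $|F|\le c_0$, and *large* otherwise. By (2), a large fragment with $|\partial F|\le\omega$ contains a whole block.

To *place $Q$ in a block* means to shift $A$ and $Q$ together so that this block is the window of $Q$.

**Lemma 3** *Place $Q$ in a block that lies strictly between slices $a$ and $b$.*

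*(a) Let $\chi$ color the $T$-expansion so that slices $a$ and $b$ are each pure. Let $\chi^\ast$ agree with $\chi$ on $Q$, give $A$ the color of slice $a$, and give the complement of $A+1$ the color of slice $b$. Then $|\mathrm{cut}(\chi^\ast)|$ is at most the number of variables of $\mathrm{cut}(\chi)$ at slices $a,\ldots,b-1$.*

*(b) Let $D$ be a node of a dtree of size at most $P$, and suppose that $D$ has no CPT at slice $a$ or $b$. Then $D\cap Q$, if nonempty, has a dtree of size at most $P$.*

(a) In the infinite expansion, give all slices $\le a$ the color of slice $a$ and all slices $\ge b$ the color of slice $b$. Keep $\chi$ in between. The cut is now the part of $\mathrm{cut}(\chi)$ at slices $a,\ldots,b-1$. Apply Lemma 2 to $A$, and then to the complement of $A+1$.

(b) In the subtree of $D$, delete the leaves outside $Q$, remove empty subtrees, and suppress nodes with one child. The remaining leaves keep their clusters. Each remaining internal node comes from a coloring $(F',F'',\text{rest})$ in which slices $a$ and $b$ belong to the rest. Its new coloring is $(F'\cap Q,F''\cap Q,\text{rest})$, so (a) applies. □

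**Lemma 4** *If a dtree of size at most $P$ has an interior node that contains a whole block, then $s(P)\le2\kappa$.*

Place $Q$ in that block. Lemma 3(b), with $a=1$ and $b=T$, gives a dtree for $Q$ of size at most $P$. The node has at least $2\kappa$ boundary variables, so $2\kappa\le P$. The resulting plan with a single part thus has size at most $P$ and spine size at most $2\kappa$. □

The next lemma is the key step. It shows that a fragment which grows for long enough by small pieces must carry out a plan somewhere, however irregularly it grows.

**Lemma 5** *Let $F_0\subset F_1\subset\cdots\subset F_r$ be consecutive nodes on a path in a dtree of size at most $P$, with $r\ge c_1$. Suppose that, for $1\le i\le r$, the set $D_i=F_i\setminus F_{i-1}$ is small and the cluster of $F_i$ has at most $\omega$ variables. Then one of these $r$ clusters has at least $s(P)$ variables. If $F_r$ is interior, one of them has at least $s(P)+\kappa$ variables.*

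The set $E=F_r\setminus F_0$ has at least $c_1$ CPTs, and $\partial E\subseteq\partial F_0\cup\partial F_r$ has at most $2\omega$ variables. By (2), $E$ contains at least $5(c_0+\omega)$ blocks.

For each such block $B$, let $I(B)$ be the interval from the first to the last index $i$ such that $D_i$ meets $B$. If $i\in I(B)$, then $D_i$ meets $B$ or $F_i$ splits $B$. So each index lies in at most $c_0+\omega$ intervals. The intervals can therefore be divided into $c_0+\omega$ families of pairwise disjoint intervals, and one family has at least five members.

Any five distinct numbers contain a monotone subsequence of length three. Hence there are blocks $B_1,B_2,B_3$ whose intervals are disjoint and come in this order, with $B_2$ lying between $B_1$ and $B_3$ in time.

Place $Q$ in $B_2$, and set $Q_i=D_i\cap Q$ for $i\in I(B_2)$. The nonempty sets among these partition $Q$. For each such $i$, consider the coloring $\chi_i=(F_{i-1},D_i,\text{rest})$, whose cut is the cluster of $F_i$. Block $B_1$ lies in $F_{i-1}$, and block $B_3$ lies in the rest.

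Suppose first that $B_1$ is earlier than $B_3$. Choose a slice $a$ in $B_1$ and a slice $b$ in $B_3$. In the notation of Lemma 3(a),
$$\chi_i^\ast=\Bigl(A\cup\bigcup_{j<i}Q_j,\ Q_i,\ \text{rest}\Bigr).$$
These are the spine colorings of a plan with parts $Q_i$, and their cuts have size at most $P$. Each $D_i$ is a node of the dtree and avoids slices $a$ and $b$, so Lemma 3(b) supplies dtrees of size at most $P$ for the parts.

We have obtained a plan of size at most $P$, so one of its spine clusters has at least $s(P)$ variables. By Lemma 3(a), the corresponding cluster of $F_i$ has at least $s(P)$ variables at slices $a,\ldots,b-1$. If $F_r$ is interior, slice $1$ belongs to the rest while slice $a$ belongs to $F_{i-1}$. Lemma 1(b) then gives $\kappa$ further variables at slices $1,\ldots,a-1$.

If $B_3$ is earlier than $B_1$, choose $a$ in $B_3$ and $b$ in $B_1$. The colorings $\chi_i^\ast$ are now the spine colorings of the plan with the parts in reverse order. The argument is the same, and the $\kappa$ further variables lie at slices $b,\ldots,T-1$. □

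**Lemma 6** *Let $T\ge12nc$. Consider a dtree for the $T$-expansion of size at most $P$, and let $s=s(P)$. There are nonnegative integers $x,y,x',y'$ with*
$$T\le12c\,\bigl[\,y+x\,2^{x'}(1+x'+y')\,\bigr]\tag{3}$$
*and with the following properties:*

- *One root-to-leaf path has at least $x$ clusters of size $\ge2\kappa$, and at least $y$ of size $\ge s$.*
- *One root-to-leaf path has at least $x'$ clusters of size $\ge3\kappa$, and at least $y'$ of size $\ge s+\kappa$.*
- *If $s>2\kappa$, then $x=0$.*

The *attachment* of an internal node on a path is its child off the path. Let $K$ be the largest number of CPTs in an interior node.

*Bounding $K$.* Start at an interior node with $K$ CPTs, and descend to a leaf, always through a child with the most CPTs. Among the internal nodes on this path, let $x'$ have clusters of size $\ge3\kappa$, and let $y'$ have clusters of size $\ge s+\kappa$.

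A node whose cluster has fewer than $3\kappa$ variables has a small attachment. Otherwise both its children would be large, both would contain a block, and the cluster would have at least $3\kappa$ variables. Such nodes form at most $x'+1$ runs. By Lemma 5, any $c_1$ consecutive ones include a node counted by $y'$. So there are at most $c_1(1+x'+y')$ of them.

Going up the path, each of these nodes adds at most $c_0$ CPTs, and each other node at most doubles their number. Hence
$$K\le2^{x'}\bigl(1+c(1+x'+y')\bigr).\tag{4}$$

*Bounding $T$.* The non-interior nodes form the union of the $2n$ paths from the root to the CPTs of slices $1$ and $T$. The interior attachments of these paths together cover all $n(T-2)$ other CPTs. Choose a path whose interior attachments contain at least $(T-2)/2$ CPTs.

Fewer than $2n$ nodes on this path have non-interior attachments. Call any other internal node *heavy* if its attachment is large or its cluster has more than $\omega$ variables, and *light* otherwise. A heavy node has a cluster of size at least $2\kappa$, because either this size exceeds $\omega$ or the attachment contains a block.

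Let $x$ count the heavy nodes, and let $y$ count the nodes with clusters of size $\ge s$. The light nodes form at most $x+2n$ runs. By Lemma 5, there are at most $c_1(y+x+2n)$ of them. Therefore
$$(T-2)/2\le xK+c(y+x+2n).$$
Since $T\ge12nc$, this gives $T/4\le cy+x(K+c)$. Substituting (4) gives (3).

Finally, suppose that $s>2\kappa$. Then $P<\omega$ by (1), and no interior node contains a block by Lemma 4. So no node is heavy, and $x=0$. □

### Proof of Theorem 1

Assume that $T\ge12nc$.

(a) Unfold the program. Let $P$ be the size of its dtree and let $s=s(P)$. Let $C$ be the largest total cost of the nodes on a root-to-leaf path, which is at most the cost of the program. With the integers of Lemma 6, $C$ is at least each of
$$q^P,\quad xq^{2\kappa},\quad yq^s,\quad x'q^{3\kappa},\quad y'q^{s+\kappa},$$
where $y=y'=0$ and the corresponding terms are omitted if $s=\infty$.

If $s>2\kappa$, then $x=0$ and $T\le12cy$. In particular $y>0$, so $s$ is finite, and $\tau_s(T)=Tq^s\le12cC$.

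If $s\le2\kappa$, let $u=C/q^{3\kappa}$ and $\rho=Tq^{s-3\kappa}$. Then
$$y\le uq^{3\kappa-s},\qquad x\le uq^\kappa,\qquad x'\le u,\qquad 1+x'+y'\le(1+2u)\,q^{2\kappa-s}.$$
By (3), $\rho\le24c\,u(1+2u)2^u$. Hence
$$1+\rho\le(1+24cu)(1+2u)2^u\le\exp\bigl((24c+3)u\bigr),$$
and $\tau_s(T)=q^{3\kappa}\ln(1+\rho)\le(24c+3)C$.

In both cases there is a plan with spine size $s$ and size $p\le P$. Since $q^p\le C$, we get $M(T)\le(24c+4)C$.

(b) Take a plan that attains $M(T)$. The parts of one regular step, together with all the steps that are not regular, cost $O(n\ell q^p)$. Advancing through the regular steps costs at most $nTq^s$. This is $O(n\tau_s(T))$ if $s>2\kappa$, and also if $\rho=Tq^{s-3\kappa}\le1$.

Otherwise, run VE_SKIP with $k=q^{2\kappa-s}$ and $d=\lceil\log_2\rho\rceil$. We have $k\le m$, because $T>kq^\kappa\ge2k$ and $m\ge T/2$. After each round of Step 4, exactly $m'$ copies of $S$ remain to be crossed, so the algorithm is a valid program. By Proposition 2:

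- Steps 2 and 3 cost $O(nkq^{s+\kappa})=O(nq^{3\kappa})$.
- Step 4 costs $O(dq^{3\kappa})$.
- Step 5 makes at most $\max(1,T/(k2^d))\le q^\kappa$ jumps, which cost at most $q^{3\kappa}$ in total.

The sum is $O(n\tau_s(T))$. The algorithm stores the tables of the parts, one prefix, one segment and $O(n)$ working tables. Their sizes are bounded by Proposition 2, since $s+\kappa\le3\kappa$ whenever extensions are used. □

### Proof of Theorem 2

Let $P=w+1$ and $s=s(P)$. In cases (b)–(d), fix a plan of size at most $P$ with spine size $s$. We recompute the tables of its parts whenever they are needed, using $O(n)$ instructions each time.

*Cases (a) and (b).* In case (a), $s=\infty$. Lemma 6 would give $x=y=0$, contradicting (3).

In case (b), advancing uses $O(nT)$ instructions. For the lower bound, note that $s+\kappa>P$, so $y'=0$. If $P<3\kappa$, then $x'=0$. If $P\ge3\kappa$, then $s>2\kappa$, so $x=0$. Either way, (3) gives $T\le12c(x+y)\le24cL$.

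*Upper bounds in (c) and (d).* Here $P\ge s+\kappa>2\kappa$, so extensions and jumps are allowed. Joins are also allowed in case (d).

To an occurrence of a word in $e$, associate the segment of those steps whose windows lie within the occurrence. This segment may be empty. Different occurrences of one word give copies of one segment. In an optimal grammar or dictionary, every word occurs in $e$.

Adding a letter to a word takes at most one extension. Concatenating two words takes at most $\ell-1$ extensions, for the windows that straddle the junction, and at most one join. Appending a word to the output takes at most $\ell-1$ advances and one jump. This gives $L=O(h(e))$ in case (c). In case (d), we build the segment of $e$ and jump over it once, so $L=O(g(e))$.

*Lower bound in (d).* A *run* of a fragment $F$ is a maximal interval of slices among $2,\ldots,T-1$ that lie wholly in $F$. The runs of copies spell the same words.

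The last slice of each run other than the final run, together with the slice after it, is split by $F$. These pairs of slices are disjoint. By Lemma 1(a), each instruction therefore has at most $P+1$ runs.

The runs of $F'\cup F''$ are made up of runs of $F'$, runs of $F''$, and slices that are not pure under $(F',F'',\text{rest})$. There are at most $P$ slices of the last kind. So $3P+2$ concatenations per instruction produce the words of all runs. The last instruction has the single run $e$, and hence $g(e)\le(3P+2)L$.

*Lower bound in (c).* Now $P<3\kappa$. If an interior instruction $F$ contains a whole slice, let its *hull* be the interval from the first such slice to the last. Every slice of the hull meets $F$, since otherwise Lemma 1(b) would give $|\partial F|\ge4\kappa$. So the hull consists of whole slices of $F$ and at most $P$ split slices.

Let $W(F)$ be the set of all words on the hull that agree with the evidence on the whole slices of $F$. It has at most $|\mathcal O|^P$ members, and it is the same for all copies of $F$. We insert these sets into the dictionary in program order. For a single CPT this takes at most one move.

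Let $F=F'\cup F''$. At most one of $F'$ and $F''$ contains a whole slice, since the cluster has fewer than $3\kappa$ variables. Suppose that $F'$ does. Every slice in the hull of $F$ but outside the hull of $F'$ meets $F$ and lies wholly in neither child. Such a slice is not pure, so there are at most $P$ of them. Each word of $W(F)$ is therefore a word of $W(F')$ with at most $P$ letters added at its ends. If neither child contains a whole slice, the same reasoning shows that the hull of $F$ has length at most $P$. The dictionary thus takes at most $P|\mathcal O|^PL$ moves.

It remains to output $e$. The maximal interior nodes of the dtree partition the CPTs of slices $2,\ldots,T-1$. Each is an attachment of one of $2n$ root-to-leaf paths, so there are at most $2nL$ of them.

Their hulls are disjoint. Indeed, an endpoint of one hull lies wholly in its own fragment, so it cannot belong to another hull. The evidence on each hull is a dictionary word. Every slice outside the hulls is split by one of these nodes, and each node splits at most $P$ slices. Such a slice takes at most two moves. The output therefore takes at most $2nL(2P+1)$ moves, and $h(e)=O(L)$. □

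### Proof of Corollary 1

Each concatenation at most doubles the greatest length of a word, so $g(e)\ge\log_2|e|$. With $i$ insertions and $j$ output moves, the output has length at most $ij$, so $h(e)\ge2\sqrt{|e|}$. Theorem 2 now gives the lower bounds.

For the upper bounds, use the plan fixed in the proof of Theorem 2. In case (b), advance. In case (c), run VE_SKIP with $k=\lceil\sqrt T\rceil$ and $d=0$. In case (d), run it with $k=1$ and $d=\lceil\log_2T\rceil$. By Proposition 2, each of these has width at most $w$, and each keeps $O(n)$ tables at a time. □
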